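# How Long Is the Inner Loop of Natural Thresholding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural thresholding (NT) algorithms of Zhao and Luo select $k$ entries of a vector by repeatedly linearizing a regularized binary least-squares problem. This inner loop is known to be finite. We study its length, which turns out to depend strongly on the regularization and on the sensing matrix. With the logarithmic and fractional regularizations, the loop makes at most $8k$ moves. With the weighted regularization used in the original experiments, it can visit $\binom nk^{1-o(1)}$ supports, even for exact measurements and an arbitrarily small restricted isometry constant, and predicting its output is PSPACE-complete. Gaussian matrices exclude exponentially long runs: with high probability, one quasi-polynomial bound holds simultaneously for all signals, noise vectors, steplengths and outer iterations.

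## I. Introduction

Recovering a sparse signal $x\in\mathbb R^n$ from measurements $y=Ax+\nu\in\mathbb R^m$ leads to the problem
$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.$$
A thresholding method forms the gradient step $u=x^{(p)}+\lambda A^T(y-Ax^{(p)})$ and keeps $k$ entries of $u$. Iterative hard thresholding [3] and hard thresholding pursuit [4] keep the largest ones. Optimal $k$-thresholding (OT) [2] keeps those that fit the measurements best, at the price of solving a binary quadratic program.

Zhao and Luo [1] proposed natural thresholding as an inexpensive substitute for OT. They add a concave regularization to the binary program and minimize its linearization, which only requires sorting. The algorithms NT$_q$ and NTP$_q$ repeat this step up to $q$ times, and NT$_\infty$ and NTP$_\infty$ repeat it until a stationary point is reached. Termination follows from the theory of concave minimization [5]. To our knowledge, the only available bound on the number of steps is the number $\binom nk$ of supports. We ask whether this loop really avoids the exhaustive search that it replaces.

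The closest earlier results concern symmetric threshold networks. Goles and Martínez [6] constructed synchronous transients of length $2^{n/3}$, and Haken and Luby [7] gave an exponential example for steepest descent. Orponen [8] simulated polynomial-space computation by driving a circuit with a slow counter; see also [9]. We borrow the ideas of nested counters and clocked circuits from this literature. There, however, the weights and thresholds are free. In NT they are generated by a nearly isometric matrix with few rows, exactly $k$ entries are selected at all times, and the data prescribe the starting point.

On the positive side, the smoothed analysis of local max-cut [10], [11] turns repeated moves into unlikely linear relations among random weights. We use this idea too. Those proofs bound the progress of the objective from below, which is impossible here because $u$ and $y$ may be chosen after $A$.

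Our main results are as follows.

- (i) The loop makes $O(k)$ moves for the logarithmic and fractional regularizations (Theorem II.2).
- (ii) For the weighted regularization, the restricted isometry property (RIP) permits nearly exhaustive search. For fixed $k$, the worst-case length of the first loop is $\Theta(n^{k-1})$. For variable $k$, its output is PSPACE-complete (Section III).
- (iii) For the same regularization, with parameter $\alpha$, and a Gaussian matrix, every loop has length at most $(\alpha n)^{O(\log^2n)}$ (Theorem IV.1).

Section V discusses the choice of regularization, and the longer proofs are in the appendices.

*Notation:* The columns of $A$ are $a_1,\dots,a_n$, the vector of ones is $\mathbf e$, $U=\mathrm{diag}(u)$, and $\|\cdot\|$ is the Euclidean norm. A *mask* is a vector in $\{0,1\}^n$ with exactly $k$ ones. The restricted isometry constant $\delta_s$ is the least $\delta$ such that $|\|Az\|^2-\|z\|^2|\le\delta\|z\|^2$ for all $s$-sparse $z$. The letter $C$ denotes absolute constants.

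## II. The Inner Loop

### A. Regularizations and scores

Let $f(w)=\|y-AUw\|^2$ and $g_\alpha=f+\alpha\phi$. With $\tau(t)=(t+\frac12)(\frac32-t)$, the four regularizations in [1] are listed below. At every mask, each satisfies $\alpha\nabla\phi(w)=D(\mathbf e-2w)$ for a diagonal matrix $D$. We write $\Lambda=\lambda_{\max}(UA^TAU)$.

| Regularization | $\phi(w)$ | $D$ | Concavity condition in [1] |
|---|---|---|---|
| quadratic | $\sum_i\tau(w_i)$ | $\alpha I$ | $\alpha\ge\Lambda$ |
| logarithmic | $\sum_i\log(1+\tau(w_i))$ | $\frac47\alpha I$ | $\alpha\ge2\Lambda$ |
| fractional | $\sum_i\tau(w_i)/(1+\tau(w_i))$ | $\frac{16}{49}\alpha I$ | $\alpha\ge4\Lambda$ |
| weighted | $\sum_iu_i^2\tau(w_i)$ | $\alpha U^2$ | $\alpha\ge\lambda_{\max}(A^TA)$ |

As in [1], the weighted regularization is considered for $u$ without zero entries. The *scores* at a mask $w$ are the entries of
$$F(w)=-\tfrac12\nabla g_\alpha(w)=UA^T(y-AUw)+D(w-\tfrac12\mathbf e).\tag{1}$$

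**Inner loop.** Start from a mask $w^0$. Let $w^{t+1}$ indicate the $k$ largest entries of $F(w^t)$. Stop and return $w^{t+1}$ as soon as $F(w^t)^T(w^{t+1}-w^t)=0$.

The index $t$ at which the loop stops is its *length* $T$. The *first inner loop* is the one arising from $x^{(0)}=0$. It has $u=\lambda A^Ty$, and $w^0$ indicates the $k$ largest magnitudes of $u$. None of our results depends on how ties are broken.

### B. A basic inequality

Put $K=D-UA^TAU$ and $K[h]=h^TKh$.

**Lemma II.1.** For $0\le t<t'\le T$,
$$\sum_{r=t}^{t'-1}K[w^{r+1}-w^r]\le K[w^{t'}-w^t].\tag{2}$$

*Proof.* Binary vectors satisfy $(2w_i-1)(v_i-w_i)=-(v_i-w_i)^2$. Expanding $f$ therefore gives, for all masks $v,w$,
$$f(v)=f(w)-2F(w)^T(v-w)-K[v-w].$$
The mask $w^{r+1}$ maximizes $F(w^r)^Tv$. This has two consequences:
$$f(w^r)-f(w^{r+1})\ge K[w^{r+1}-w^r],$$
$$f(w^{t+1})-f(w^{t'})\le K[w^{t'}-w^t]-K[w^{t+1}-w^t].$$
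Sum the first inequality over $t<r<t'$ and compare with the second. $\square$

**Theorem II.2.** If $D=\beta I$ with $\beta>\Lambda$, then $T\le k\beta/(\beta-\Lambda)$ for all data and all initial masks. Under the conditions in the table, $T\le8k$ for the logarithmic regularization and $T\le64k/15$ for the fractional one.

*Proof.* Take $t=0$ and any finite $t'\le T$ in (2). Each term on the left is at least $2(\beta-\Lambda)$, and the right side is at most $2k\beta$. In the two special cases, $\beta\ge8\Lambda/7$ and $\beta\ge64\Lambda/49$. $\square$

For the weighted regularization, put $z^t=Uw^t$. If $\alpha\ge2$ and $\delta_{2k}\le\frac12$, every difference $h$ of masks satisfies $\frac\alpha4\|Uh\|^2\le K[h]\le\alpha\|Uh\|^2$. Hence
$$\sum_{r=t}^{t'-1}\|z^{r+1}-z^r\|^2\le4\|z^{t'}-z^t\|^2.\tag{3}$$
In particular, $w^0,\dots,w^T$ are distinct, whether or not $g_\alpha$ is concave.

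## III. Worst-Case Behavior under the RIP

This section and the next concern the weighted regularization.

**Theorem III.1.** Let $k,N\ge2$, $n\ge4kN$, $0<\delta\le\frac12$, $\alpha\ge2$, $\lambda>0$, and
$$m\ge C\delta^{-2}k\log(en/k)+k\min\{3N,\ C\delta^{-2}k^2\log N\}.\tag{4}$$
There are an $m\times n$ matrix $A$ with unit columns and $\delta_{3k}\le\delta$, and a $2$-sparse signal $x$, such that the first inner loop for $y=Ax$ has length $T\ge N^{k-1}$.

The proof is in Appendix A. Splitting the columns into groups of $3k$ gives $\lambda_{\max}(A^TA)\le\frac32\lceil n/3k\rceil\le n/k$. Thus, for $\alpha\ge n/k$, $\lambda=1$ and small $\delta$, these instances satisfy all hypotheses of the recovery theorems in [1]. For fixed $\delta$, three choices of $N$ are of interest.

- $N=2$ gives $T\ge2^{k-1}$ with the optimal order $m=O(k\log(en/k))$.
- If $k\to\infty$ and $n/k\to\infty$, then $N=\lfloor n/(k\log(n/k))\rfloor$ gives $T\ge\binom nk^{1-o(1)}$ with $m=o(n)$.
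- If $k$ is fixed, then $N=\lfloor n/4k\rfloor$ gives $T=\Omega(n^{k-1})$ with $m=O(\log n)$.

The last exponent is exact when $\delta$ is small.

**Proposition III.2.** If $\alpha\ge2$ and $2\sqrt k\,\delta_{3k}<\min\{1,1/\lambda\}$, then the first inner loop has length $T<\binom{n-1}{k-1}$.

*Proof.* After scaling and relabeling, $|u_1|=\|u\|_\infty=1$ and $w_1^0=1$. Put $\epsilon=\sqrt k\,\delta_{3k}$. The RIP gives $|(A^TAUw)_i-u_iw_i|\le\epsilon$ for every mask $w$. If $w_1=1$ and $w_j=0$, then (1) and $A^Ty=u/\lambda$ yield
$$F_1(w)\ge\frac1\lambda-1+\frac\alpha2-\epsilon>\max\Big\{0,\frac1\lambda-\frac\alpha2\Big\}+\epsilon\ge F_j(w).$$
So index $1$ outranks $n-k$ indices and is selected again. The distinct masks $w^0,\dots,w^T$ therefore all contain it. $\square$

A long loop might still admit a shortcut to its output. The next theorem, proved in Appendix B, excludes this unless $\mathrm P=\mathrm{PSPACE}$.

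**Theorem III.3.** Fix rational $\alpha\ge2$, $\lambda>0$ and $0<\delta\le\frac12$. Given rational data $(A,y,k)$ and an index $i$, it is PSPACE-complete to decide whether the first inner loop returns a mask containing $i$. Hardness holds even if $m\le n/2$, $\delta_{3k}\le\delta$, and $y=Ax$ with $x$ being $2$-sparse.

An optimal mask can be computed in polynomial time with an NP oracle. Unless $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$, the mask selected by NT$_\infty$ is therefore harder to compute than the OT mask.

## IV. A Uniform Bound for Gaussian Matrices

The experiments in [1] use Gaussian matrices with normalized columns. Such matrices behave much better than their restricted isometry constants can certify.

**Theorem IV.1.** Let $3\le m\le n$, and let the columns of $A$ be independent and uniform on the unit sphere. With probability at least $1-1/n$, the following holds. For every $k$ with $\delta_{3k}\le\frac12$, every $\alpha\ge2$, all $y$ and $u$, and every initial mask,
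$$T\le(\alpha n)^{C\log^2n}.$$

The condition $\delta_{3k}\le\frac12$ holds with high probability when $m\ge Ck\log(en/k)$ [12, Ch. 9].

The proof shows that a very long run must exchange the same pairs of small entries under three very different selections of the large entries. This forces near-linear relations among the columns, which the following lemma excludes. Its proof is in Appendix C. We write $P_E$ for the orthogonal projection onto $E$.

**Lemma IV.2.** Let $\varepsilon=1/(300n^6)$. With probability at least $1-1/n$, the following holds for every index set $I$ and every two-dimensional subspace $E\subseteq\mathrm{span}\{a_i:i\in I\}$. Fewer than $12|I|$ indices $j\notin I$ satisfy
$$\|P_E(a_j-\gamma a_l)\|\le\varepsilon\quad\text{for some }l\notin I\cup\{j\}\text{ and }|\gamma|\le1.\tag{5}$$

The rest of the argument is deterministic. Assume the conclusion of Lemma IV.2, fix a run, and relabel so that $|u_1|\ge\dots\ge|u_n|>0$.

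A *window* is a nonempty interval $W\subseteq\{1,\dots,T\}$. Its *scale* is the largest $|u_i|$ over the coordinates changed by the moves $w^{t-1}\to w^t$, $t\in W$. Two indices $j,l$ *cross* in $W$ if $w_j^t-w_l^t$ takes both values $1$ and $-1$ for $t\in W$. Let
$$\Pi_W(j)=\{l>j:\ j\text{ and }l\text{ cross in }W\}.$$
Call $j$ *busy* in $W$ if this set is nonempty, and define
$$\Psi(W)=\sum_{j\text{ busy in }W}\big(1+\log_{3/2}|\Pi_W(j)|\big).$$
Passing to a subwindow cannot increase any term. Finally, put $\kappa=\alpha+2\sqrt{3k}$.

**Lemma IV.3.** If $W$ has scale $s$ and $l\in\Pi_W(j)$, then $|u_l|\le|u_j|\le s$. Moreover, with $\gamma=u_l/u_j$,
$$|\langle a_j-\gamma a_l,\ y-Az^t\rangle|\le\kappa s\qquad(t\in W).$$

*Proof.* Both coordinates change in $W$, which gives the first claim. Denote the inner product by $X(t)$, and let $W^+$ be $W$ together with the preceding time.

For $t,t'\in W^+$, the vector $z^t-z^{t'}$ is $2k$-sparse with entries bounded by $s$. Hence $\|A(z^t-z^{t'})\|\le\sqrt{3k}\,s$ and $|X(t)-X(t')|\le2\sqrt{3k}\,s$.

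By (1), $X(t)$ differs from $(F_j(w^t)-F_l(w^t))/u_j$ by at most $\alpha s$. Since $j$ and $l$ cross, this quotient is nonnegative at one time in $W^+$ and nonpositive at another. The bound follows. $\square$

Set
$$R=\sqrt{2k}+9\kappa/\varepsilon,\qquad b=\lceil4R^2\rceil,\qquad Q=n(2b+3).$$

**Lemma IV.4.** If a window $W$ is divided into $Q$ consecutive windows, then one of them, $W'$, satisfies
$$\Psi(W')\le\Big(1-\frac1{147(1+\log_{3/2}n)}\Big)\Psi(W).$$

*Proof.* There are at most $n$ possible scales, so $2b+3$ of the parts have a common scale $s$. Let $W_1,W_2,W_3$ be the first, middle and last of these, and pick $t_c\in W_c$. At least $b$ moves of size at least $s$ separate any two of these times. By (3),
$$\|z^{t_c}-z^{t_d}\|\ge Rs\qquad(c\ne d).$$

Call $i$ *large* if $|u_i|>s$. Let $I$ consist of the large indices on which $w^{t_1},w^{t_2},w^{t_3}$ do not all agree. Then $|I|\le3k$. Let $p$ be the number of busy indices in $W$, and let $q$ be the number of these that are large. We claim that
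$$|I|\le4q.\tag{6}$$
To see this, match the indices gained between $w^{t_1}$ and $w^{t_2}$ with those lost. Each matched pair crosses in $W$. If a pair contains a large index, then its lower-numbered member is large and busy. Thus the two masks differ in at most $2q$ large indices. The same holds for $w^{t_1}$ and $w^{t_3}$, which proves (6).

Let $\zeta_c$ agree with $z^{t_c}$ on $I$ and vanish elsewhere. The vectors $\zeta_c-\zeta_d$ and $z^{t_c}-z^{t_d}$ differ by a $2k$-sparse vector with entries bounded by $s$. Consequently,
$$\|\zeta_c-\zeta_d\|\ge9\kappa s/\varepsilon\qquad(c\ne d).\tag{7}$$

The points $\zeta_1,\zeta_2,\zeta_3$ are vertices of a rectangular box, so their triangle has no obtuse angle. Its largest angle thus lies between $60^\circ$ and $90^\circ$. Let $h_1,h_2$ be unit vectors along the sides forming this angle. Since $0\le\langle h_1,h_2\rangle\le\frac12$ and $\delta_{3k}\le\frac12$,
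$$\|A(\xi_1h_1+\xi_2h_2)\|\ge(|\xi_1|+|\xi_2|)/3\qquad(\xi_1,\xi_2\in\mathbb R).\tag{8}$$
In particular, $E=\mathrm{span}\{Ah_1,Ah_2\}$ is two-dimensional.

Call $j$ *persistent* if $\Pi_{W_1}(j)$, $\Pi_{W_2}(j)$ and $\Pi_{W_3}(j)$ have a common element $l$. In that case Lemma IV.3 gives $j,l\notin I$ and, with $\gamma=u_l/u_j$,
$$|\langle a_j-\gamma a_l,A(\zeta_c-\zeta_d)\rangle|\le2\kappa s+2\sqrt{3k}\,s\le3\kappa s.$$
By (7), the inner products of $a_j-\gamma a_l$ with $Ah_1$ and $Ah_2$ are at most $\varepsilon/3$ in magnitude. By (8), relation (5) holds. Lemma IV.2 and (6) now show that at most $48q$ indices are persistent.

None of the $q$ large busy indices is persistent. It follows that at least $p/49$ busy indices are not persistent. For such an index $j$, the three subsets $\Pi_{W_c}(j)$ of $\Pi_W(j)$ have empty intersection. One of them has size at most $\frac23|\Pi_W(j)|$, so the corresponding term of $\Psi$ drops by at least $1$.

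Some $W_c$ therefore satisfies $\Psi(W_c)\le\Psi(W)-p/147$. It remains to note that $\Psi(W)\le p(1+\log_{3/2}n)$. $\square$

*Proof of Theorem IV.1.* Suppose that $T\ge2Q^H$ for an integer $H$. Start with a window of length $2Q^H$ and apply Lemma IV.4 $H$ times, always using equal parts. The final window contains two different masks, so it has $\Psi\ge1$. The initial window has $\Psi\le n(1+\log_{3/2}n)$. Hence $H=O(\log^2n)$. Since $Q\le(\alpha n)^C$, the theorem follows. $\square$

## V. Further Discussion on the Regularization

Inequality (3) gives $T\le4k(\max_i|u_i|/\min_i|u_i|)^2$. Exponentially long runs thus require an exponential range of magnitudes in $u$. A small change of weights removes them.

**Proposition V.1.** Let $u\ne0$, $\epsilon>0$, and $\phi(w)=\sum_i(u_i^2+\epsilon\|u\|_\infty^2)\tau(w_i)$. If $\alpha\ge\lambda_{\max}(A^TA)$, then $g_\alpha$ is concave and $T\le k(1+1/\epsilon)$.

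*Proof.* Here $\nabla^2g_\alpha=-2K$ and $\alpha\epsilon\|u\|_\infty^2I\preceq K\preceq\alpha(1+\epsilon)\|u\|_\infty^2I$. Apply (2) as in Theorem II.2. $\square$

This function is a binary regularization in the sense of [1], so the recovery analysis given there applies to it.

## VI. Conclusions

The regularizations proposed for natural thresholding share one recovery theory, but their worst-case inner loops range from linear length to nearly exhaustive search. For the weighted regularization, no restricted isometry condition prevents exponential length, whereas Gaussian matrices give a quasi-polynomial bound for all data at once. Whether that bound can be made polynomial remains open.

## Appendix A: Proof of Theorem III.1

We construct a slow threshold network, represent it by nearly orthogonal vectors, and embed it in a recovery problem.

A *network* consists of a symmetric matrix $K$ and thresholds $\theta$, indexed by *cells*. At a binary state $v$, the scores are $Kv-\theta$. The cells with positive score are the active cells of the next state.

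### 1. A network executing nested loops

Put $M=3N$. A symmetric $M\times M$ matrix $V$ is a *relay* if
$$V_{ii}\ge4,\qquad V_{i,i-1}\ge V_{ii}+4\ \ (i\ge2),\qquad V_{ij}\le V_{ii}-4\ \ (j\ne i-1,i).$$
Take relays $V^1,\dots,V^L$, a number $\Gamma\ge\max_\ell V_{11}^\ell+4$, and $0<\sigma\le1/\Gamma$. Put $\eta=\sigma^L/4$.

The cells are the pairs $(\ell,i)$ with level $1\le\ell\le L$ and position $1\le i\le M$. Positions congruent to $1$, $2$ and $0$ modulo $3$ are named *call*, *wait* and *exit*, respectively. The diagonal block of $K$ at level $\ell$ is $\sigma^\ell V^\ell$. Up to symmetry, the only other nonzero entries are
$$K_{(\ell,i),(\ell+1,1)}=\sigma^{\ell+1}\Gamma\ \ (i\text{ call}),\qquad K_{(\ell,i),(\ell+1,M)}=\begin{cases}-2\eta&(i\text{ wait}),\\ \phantom{-}2\eta&(i\text{ exit}).\end{cases}\tag{9}$$
The thresholds are
$$\theta_{(\ell,i)}=\begin{cases}\sigma^\ell(V_{ii}^\ell+2)&i\text{ call, or }\ell=L,\\ \sigma^\ell V_{ii}^\ell-\eta&i\text{ wait},\ \ell<L,\\ \sigma^\ell V_{i,i-1}^\ell+\eta&i\text{ exit},\ \ell<L,\end{cases}$$
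except that $\theta_{(\ell,M)}$ is lowered by $2\eta$ for $1<\ell<L$.

A *stack* $(i_1,\dots,i_r)$ is the state with active cells $(1,i_1),\dots,(r,i_r)$, where $i_1,\dots,i_{r-1}$ are waits and $i_r$ is not a wait unless $r=L$.

**Lemma A.1.** The empty state is fixed, and stacks evolve as follows.

- (a) If $r<L$ and $i_r$ is a call, the next state is $(i_1,\dots,i_r+1,1)$.
- (b) If $i_r<M$, and either $r=L$ or $i_r$ is an exit, it is $(i_1,\dots,i_r+1)$.
- (c) If $i_r=M$, it is $(i_1,\dots,i_{r-2},i_{r-1}+1)$, or the empty state if $r=1$.

At these states, all scores have magnitude at least $\eta$. These conclusions survive additional inputs of magnitude at most $\sigma^L/2$ to the cells of level $L$.

*Proof.* Consider a cell $(\ell,i)$. Let $j$ be the active position of its level, with $V_{ij}^\ell=0$ if the level is empty. Let $\chi=1$ if $(\ell+1,M)$ is active and $\chi=0$ otherwise.

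*Call cells and cells of level $L$.* If $i=1$ and level $\ell-1$ is at a call, then level $\ell$ is empty and the score is at least $\sigma^\ell$. Otherwise the score differs from $\sigma^\ell(V_{ij}^\ell-V_{ii}^\ell-2)$ by at most $\sigma^\ell$. It is then positive exactly when $j=i-1$.

*Wait cells with $\ell<L$.* The score is $\sigma^\ell(V_{ij}^\ell-V_{ii}^\ell)+\eta(1-2\chi)$. It is positive exactly when $j=i-1$, or when $j=i$ and $\chi=0$.

*Exit cells with $\ell<L$.* If $j=i-1$, then level $\ell-1$, when present, is at a wait. For $i=M$, its input $-2\eta$ cancels the threshold correction. The score is therefore $\eta(2\chi-1)$. In all other cases it is at most $-4\sigma^\ell+5\eta$.

These rules give (a)–(c) and the stated margin. $\square$

Starting from the stack $(1)$, each pass through a level $\ell<L$ makes $N$ complete passes through level $\ell+1$. Level $L$ is thus traversed $N^{L-1}$ times, one position per step, before the state becomes empty. The run has at least $3N^L$ moves and at most $L$ active cells at any time.

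### 2. Representation by unit vectors

We seek unit vectors $b_c$ and scales $s_c>0$ such that, for all cells $c,d$,
$$K_{cd}=s_cs_d\big(\alpha\,1_{\{c=d\}}-\langle b_c,b_d\rangle\big).\tag{10}$$

First choose unit vectors $v_1,\dots,v_M$ with $\delta_{3k}\le\delta/2$, with $\langle v_i,v_{i-1}\rangle<0$, and with $\langle v_i,v_j\rangle\ge0$ for $|i-j|\ge2$. Let $S$ be the adjacency matrix of the path on $M$ vertices. There are two ways to make this choice.

- In dimension $M$, use the Gram matrix $I-\frac\delta4S$.
- With $\mu=\delta/(12k)$, start from the positive definite Gram matrix $(1-\mu)I+\mu\mathbf e\mathbf e^T-2\mu S$. The Johnson–Lindenstrauss lemma [12, Ch. 9] preserves its entries to within $\mu/4$ in dimension $C\mu^{-2}\log M$. After normalization, the off-diagonal entries keep their signs and have magnitude at most $2\mu$. Thus $\delta_{3k}\le6k\mu=\delta/2$.

Put $\varrho=\min_i|\langle v_i,v_{i-1}\rangle|/\alpha\le\frac12$ and $s_i=3\varrho^{i-M}$. The matrix
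$$V_{ij}=s_is_j(\alpha1_{\{i=j\}}-\langle v_i,v_j\rangle)$$
satisfies $V_{ii}=(\alpha-1)s_i^2$, $V_{i,i-1}\ge\alpha s_i^2$ and $V_{i,i+1}\le s_i^2/2$. Its other entries are nonpositive. Since $s_i^2\ge9$, all relay inequalities hold strictly.

Place $L$ copies of the vectors $v_i$ in mutually orthogonal subspaces, and set $s_{(\ell,i)}=\sigma^{\ell/2}s_i$ and $\Gamma=\alpha s_1^2+4$. To produce (9), equation (10) requires inner products of size $O(\sqrt\sigma)$ between consecutive levels, as $\sigma\to0$.

For each of the cells $(\ell+1,1)$ and $(\ell+1,M)$, add one coordinate. Give that cell the entry $\sigma^{1/4}$, and give the cells of level $\ell$ the entries $O(\sigma^{1/4})$ that yield the required inner products. Shrink the original parts of the vectors to restore unit length.

Inner products between levels are now exact, and those within a level have changed by $O(\sqrt\sigma)$. For small $\sigma$, (10) therefore defines a network of the type in Part 1, with slightly perturbed relays $V^\ell$. The matrix $B$ of its vectors has $\delta_{3k}\le3\delta/4$, and $(1,1)$ has the largest scale.

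### 3. Embedding in a recovery problem

**Lemma A.2.** Let a network be represented as in (10) by a matrix $B$. Suppose that its run starts with only the cell of strictly largest scale active, never has more than $k-1$ active cells, and has all scores of magnitude at least $\eta>0$. Let $B'$ have at least $2k-3$ unit columns, and suppose that $B$ and $B'$ have $\delta_{3k}\le3\delta/4$.

Then there are a matrix $A$ with unit columns and $\delta_{3k}\le\delta$, and a $2$-sparse $x$, such that the first inner loop for $y=Ax$ reproduces the run on the columns corresponding to $B$. The matrix $A$ has two more rows and columns than $\mathrm{diag}(B,B')$.

*Proof.* Extend the network by (10) to all columns $b_1,\dots,b_{n-2}$ of $\mathrm{diag}(B,B')$. Among the new cells, designate $k-2$ *starters*. Give them scales larger than all original scales, and thresholds so high that their scores are always below $-\eta$.

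The other new cells, at least $k-1$ in number, are *idle*. Give them distinct thresholds in $(-\eta/4,\eta/4)$. Choose their scales smaller than all original scales, and so small that their scores remain in $(-\eta/2,\eta/2)$ in a fixed strict order. No new cell affects the original scores.

Take unit vectors $p,p'\in\mathbb R^2$ with $\langle p,p'\rangle=\delta/2$, and a positive $s_n$ smaller than all other scales. For large $H$, define $\bar y\in\mathbb R^2$ by
$$\lambda\langle p,\bar y\rangle=H,\qquad\lambda\langle p',\bar y\rangle=s_n.$$
The limit of $\bar y/H$ is nonzero and orthogonal to $p'$, so it is linearly independent of $p$. For $i\le n-2$, the equations
$$\lambda\langle p_i,\bar y\rangle=s_i,\qquad s_i\langle p_i,\bar y-Hp\rangle=\tfrac12\alpha s_i^2-\theta_i$$
therefore have a solution $p_i=O(1/H)$. Set
$$a_i=\big(\sqrt{1-\|p_i\|^2}\,b_i,\ p_i\big),\quad a_{n-1}=(0,p),\quad a_n=(0,p'),\quad y=(0,\bar y).$$
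Then $y=Ax$ for some $x$ supported on $\{n-1,n\}$. As $H\to\infty$, the matrix $A$ tends to a block diagonal matrix with $\delta_{3k}\le3\delta/4$. Hence $\delta_{3k}(A)<\delta$ for large $H$.

We have $u=\lambda A^Ty=(s_1,\dots,s_{n-2},H,s_n)$. The initial mask consists of $n-1$, the starters, and the initial cell of the network. At any mask containing $n-1$ but not $n$, let $v$ be its first $n-2$ entries. Formula (1) gives
$$F_i=(Kv-\theta)_i+O(H^{-2})\quad(i\le n-2),$$
$$F_{n-1}=\big(\tfrac1\lambda-1+\tfrac\alpha2\big)H^2+O(1),\qquad F_n=-\tfrac12\delta s_nH+O(1).$$
For large $H$, the next mask consists of $n-1$, the original cells with positive score, and enough idle cells to reach size $k$. The claim follows by induction. Every selection is unique, so the loop stops only when the mask repeats. $\square$

To prove Theorem III.1, take $L=k-1$. Let $B'$ have $n-2-3N(k-1)\ge2k-3$ unit columns and $\delta_{3k}\le\delta/2$. A normalized Gaussian matrix with $C\delta^{-2}k\log(en/k)$ rows provides such a $B'$ [12, Ch. 9]. The total number of rows is bounded by the right side of (4), and zero rows may be appended. Lemmas A.1 and A.2 give $T\ge N^{k-1}$. $\square$

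## Appendix B: Proof of Theorem III.3

*Membership.* The loop can be simulated in polynomial space, with a counter to detect cycling.

*Hardness.* We reduce from the iterated circuit problem (cf. [9]) in the following form. A circuit of NOR gates computes $\Phi:\{0,1\}^r\to\{0,1\}^r$, its iteration from $0$ reaches a fixed point, and the first bit of that point is requested. This is PSPACE-hard: let $\Phi$ be the transition map of a halting polynomial-space machine, with the initial configuration encoded by $0$ and acceptance recorded in the first bit.

Use the network of Appendix A as a clock. Take $L=r+1$, the first choice of vectors in Part 2, and $M=3N$ at least five more than the number of gates. Level $L$ is traversed at least $2^r$ times.

Add initially inactive *memory cells*: $r$ registers, $r$ buffers, and one cell per gate. Let $J$ be their number. Join each gate to its inputs, with the registers serving as circuit inputs. Join buffer $i$ to output gate $i$ and to register $i$.

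Give each memory cell diagonal entry $d$ and threshold $d/2$, and give each joined pair the entry $-2\eta'$. We require $Jd\le\sigma^L/2$ and $8J\eta'\le d$. By Lemma A.1, the clock is unaffected by the following couplings between its level $L$ and the memory.

- An entry $0$ leaves the memory cell unchanged. The same happens when level $L$ is empty.
- An entry $-d$ *clears* the cell.
- An entry $d/2+\eta'$ *evaluates* an inactive cell. If the cell has $j$ active neighbors in memory, its score is $\eta'(1-2j)$, so it takes the NOR of their values.

Let successive positions of level $L$ perform these instructions:

1. Evaluate the gates one at a time in topological order.
2. Clear the registers.
3. Evaluate the buffers.
4. Clear the gates.
5. Evaluate the registers.
6. Clear the buffers.

Whenever a cell is evaluated, all its neighbors other than its intended inputs are inactive. Each pass therefore replaces the register contents $\xi$ by $\Phi(\xi)$. When the clock stops, the registers hold the fixed point.

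Assign scale $\sqrt{d/(\alpha-1)}$ to the memory cells. The new inner products required by (10) are $O(\sqrt d\,\sigma^{-L/2})$ and $O(\eta'/d)$. Choose $\sigma$, then $d$, then $\eta'$ sufficiently small. The required Gram matrix is then within $3\delta/4$ of the identity in operator norm, so it has a square factor $B$.

Take $k=L+J+1$. For every prime $P>2$, DeVore [13] constructs a $P^2\times P^3$ matrix with unit columns and pairwise inner products in $[0,2/P]$. For a suitable polynomially bounded $P$, use this as $B'$. Lemma A.2, with margin $\min\{\eta,\eta'\}$, gives an instance with $m\le n/2$ whose returned mask contains the first register exactly when the requested bit is $1$.

Each parameter above, including $H$ in Lemma A.2, can be chosen between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in the circuit size. All selections and the RIP bound then hold with margin $2^{-\mathrm{poly}}$. Computing $A$ and $x$ to polynomially many bits and setting $y=Ax$ preserves them. This is a polynomial-time reduction. $\square$

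## Appendix C: Proof of Lemma IV.2

Suppose that $|I|=i$ and that $12i$ indices $j$ satisfy (5), with partners $l=\pi(j)$. Every component of the graph with edges $\{j,\pi(j)\}$ has at most one cycle, so this graph is $3$-colorable. Hence there is a set $J$ of $4i$ such indices with $\pi(J)\cap J=\emptyset$.

The unit sphere of $\mathrm{span}\{a_c:c\in I\}$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^i$. For each pair of net points, choose an orthonormal pair in this span within distance $\varepsilon$ of them, if one exists. This gives at most $(3/\varepsilon)^{2i}$ planes, depending only on the columns in $I$.

One of these planes, $E'$, has an orthonormal basis whose vectors lie within $2\varepsilon$ of an orthonormal basis of $E$. Since $\|a_j-\gamma a_l\|\le2$, relation (5) implies
$$\|P_{E'}(a_j-\gamma a_{\pi(j)})\|\le5\sqrt2\,\varepsilon<8\varepsilon.$$
Choose a unit vector $q_j\in E'$ orthogonal to $a_{\pi(j)}$. Then
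$$|\langle a_j,q_j\rangle|\le8\varepsilon\qquad(j\in J).\tag{11}$$

Fix $I$, $J$, $\pi$ and the index of $E'$ in the family. The vectors $q_j$ depend only on columns outside $J$. For $m\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt{m/(2\pi)}$. Conditionally on those columns, (11) therefore has probability at most $(8\varepsilon\sqrt n)^{4i}$.

There are at most $n^{9i}$ choices of $(I,J,\pi)$. The total failure probability is at most
$$\sum_{i\ge1}n^{9i}(3/\varepsilon)^{2i}(8\varepsilon\sqrt n)^{4i}=\sum_{i\ge1}\big(36864\,n^{11}\varepsilon^2\big)^i\le\sum_{i\ge1}(2n)^{-i}\le\frac1n.\qquad\square$$
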